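# Streaming Learning of Polynomials and Wide Quadratic Networks with Optimal Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for learning with limited memory typically identify the sample complexity up to constants or logarithms. We determine the optimal risk exactly, for targets that are linear in $D$ nonlinear features of a $d$-dimensional input and are learned in one pass from $n\approx\alpha D$ noisy examples. The setting includes degree-$k$ polynomials on the Boolean cube and quadratic networks of width proportional to $d$, and the prior on the target need not have independent coordinates. For every memory size between order $D\log D$ and $o(nd)$ bits, the optimal risk converges to the error of denoising the target in Gaussian noise, at a signal-to-noise ratio given by a scalar differential equation. The lower bound places no limit on computation. Its range is sharp in order, since $O(nd)$ bits can store the training set and achieve a smaller risk. For wide quadratic networks, we obtain an explicit learning curve that is attained with $O(d^2\log d)$ bits and cannot be improved with $o(d^3)$ bits.

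## 1 Introduction

Large models are often trained by reading each example once and then discarding it. The memory of such a learner is comparable to its number of parameters, and it is far smaller than the training set. Since the work of Raz [27] on parities, it has been known that this restriction can be statistically expensive. For real-valued models, its precise cost is much less understood.

We study this cost for independent examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and

$$y_i\sim p\big(\cdot\mid\langle\theta,\phi(x_i)\rangle\big).\tag{1.1}$$

Here $\phi(x)\in\mathbb R^D$ lists orthonormal features, $\theta$ is a random unit vector, and $p$ models the label noise. The risk of an estimate $\hat\theta$ is

$$\mathcal R=\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\,\langle\hat\theta-\theta,\phi(x)\rangle^2,\tag{1.2}$$

where $x$ is a test input. Polynomials of degree $k$ have $D=\Theta(d^k)$. Two-layer networks with quadratic activation correspond to $k=2$, with a Wishart prior on $\theta$.

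For polynomials over $\mathbb F_2$, the critical memory size is known to be of order $d^{k+1}$ [2, 12]. Over the reals, the closest results concern $k=1$ and Gaussian inputs. Sharan, Sidford and Valiant [28] proved that subquadratic memory slows down linear regression, and asked whether the Kaczmarz method is optimal. Recent preprints [23] show that it is, up to an absolute constant. One cannot extend these results by replacing $\phi(x)$ with a Gaussian vector. That would predict a critical memory of order $D^2$, whereas $\Theta(D)$ Boolean examples fit in $O(Dd)$ bits.

For specific algorithms, exact learning curves have a long history [14, 24, 29]. Manoel et al. [17] compute the best curve for Gaussian designs and product priors, among procedures that retain only coordinatewise marginals between batches. These analyses leave open whether a different use of memory can do better. For wide quadratic networks, the optimal risk is known when all the data are stored [16, 30]. To our knowledge, it was not known under a memory constraint.

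In this work we answer these questions in the proportional regime $n/D\to\alpha$. We show that a learner which stores a vanishing fraction of its training set can do exactly as well as a denoiser that observes $\theta$ in Gaussian noise.

### 1.1 Main results and contributions

Let $\mathsf M(\lambda)$ be the limiting error of denoising $\theta$ at signal-to-noise ratio $\lambda$. Let $J(v)$ be the Fisher information of a label when the current squared prediction error is $v$. Both are defined below. Consider

$$\lambda'(\alpha)=J\big(\mathsf M(\lambda(\alpha))\big),\qquad\lambda(0)=0.\tag{1.3}$$

1. We give a one-pass learner with $O(D\log D)$ bits whose risk converges to $\mathsf M(\lambda(\alpha))$, whenever $\mathsf M$ is continuous at $\lambda(\alpha)$ (Theorem 1).

2. We prove that no one-pass learner with $o(nd)$ bits has a smaller limiting risk (Theorem 2). This is our main result. The features need not be Gaussian or independent, and the prior affects the answer only through $\mathsf M$.

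3. We evaluate the curve for polynomials and wide quadratic networks (Corollary 6.1). We also show that $o(nd)$ cannot be replaced by $O(nd)$ (Proposition 6.2). Thus $d^{k+1}$ is the critical order of memory for real polynomials as well.

## 2 Related work

**Memory lower bounds.** The regression bounds of [28, 23] cover noiseless or nearly noiseless labels and accuracies that vanish with the dimension, which we do not. We obtain exact constants, nonlinear features and general priors. Like our proof, [23] bounds the information in a message about a batch and uses side information introduced for the analysis. Memory requirements close to the size of the training set were proved in [3] for specially constructed classification tasks. Tradeoffs for tensor PCA and planted structures appear in [8, 11]. These works determine orders of magnitude rather than limiting risks.

**Online learning in high dimensions.** Our algorithm is a mini-batch form of assumed density filtering [24]. For Gaussian designs and product priors, (1.3) is the known curve of that method [14, 29, 17]. The new part of the upper bound is its validity for polynomial features and dependent priors. Celentano, Montanari and Wu [5] prove exact lower bounds for first-order methods with Gaussian designs. Their model restricts the form of the updates, while ours restricts the number of stored bits.

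**Bayes-optimal learning and universality.** Without a memory limit, exact risks are known for generalized linear models [1] and wide quadratic networks [16, 30]. The latter rely on matrix denoising [26]. Our normality condition on the features is the one used by Montanari and Saeed [20] for empirical risk minimization.

**Information-theoretic tools.** We use the I-MMSE relation [13] and the decorrelation of a posterior by weak Gaussian side information [9, 10]. We also use the two-replica argument of Diaconis and Freedman [7]. Our last step combines a pointwise inequality with a reverse integral inequality, as in the area-theorem argument of [21].

## 3 Preliminaries

**Notation.** Limits are taken as $D\to\infty$ with $n/D\to\alpha\in(0,\infty)$. Logarithms are natural. We write $\phi_i=\phi(x_i)$, $P_z$ for the law $p(\cdot\mid z)$, and $\operatorname{mmse}(V)=\mathbb E\|\theta-\mathbb E[\theta\mid V]\|^2$. The letters $\zeta$ and $G$ denote standard Gaussians in $\mathbb R$ and $\mathbb R^D$. Distances between laws refer to the bounded-Lipschitz metric.

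**Streaming learners.** The target $\theta$ is drawn from a known prior $\pi$ on the unit sphere of $\mathbb R^D$, independently of the i.i.d. inputs.

**Definition 3.1.** A *learner with $s$ bits* has states $A_0,\dots,A_n\in\{0,1\}^s$ and free access to independent randomness $U$. The state $A_0$ is fixed, and $A_i$ is a measurable function of $(i,A_{i-1},x_i,y_i,U)$. The output $\hat\theta$ is a measurable function of $(A_n,U)$.

**Gaussian denoising.** Let $\beta$ be a standard Brownian motion in $\mathbb R^D$, independent of $\theta$. The observation at *level* $\lambda$ and its posterior mean are

$$Y_\lambda=D\lambda\,\theta+\sqrt D\,\beta_\lambda,\qquad m_\lambda=\mathbb E[\theta\mid Y_\lambda].\tag{3.1}$$

For $b\in\mathbb R^D$, let $\pi_b(\mathrm du)\propto e^{\langle b,u\rangle}\pi(\mathrm du)$. The posterior given the path up to level $\lambda$ is $\pi_{Y_\lambda}$.

**The scalar model.** For $v\in(0,1]$, let $\omega\sim\mathcal N(0,1-v)$, $z=\omega+\sqrt v\,\zeta$ with $\zeta$ independent of $\omega$, and $y\sim P_z$. Thus $\omega$ is a prediction of $z$ with squared error $v$. Define

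$$g_v(y,\omega)=\frac{\mathbb E[z-\omega\mid y,\omega]}{v},\qquad J(v)=\mathbb E\,g_v(y,\omega)^2.\tag{3.2}$$

## 4 A streaming algorithm and its Gaussian equivalent

We make three assumptions, which concern the features, the target and the labels.

**Assumption 1 (Features).** We have $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top=I_D$. Moreover, $d/\log D\to\infty$, and the following hold.

(a) If $I(x;V)=o(d)$, there is a copy $x'$ of $x$, independent of $V$, with $\mathbb E\|\phi(x)-\phi(x')\|^2=o(D)$.

(b) If $B=\Theta(D)$, then $B^{-1/2}\sum_{i\le B}\phi_i$ can be coupled with $G$ at mean squared distance $o(D)$.

**Assumption 2 (Target).**

(a) There are closed, symmetric, convex subsets $\mathcal K$ of the unit ball with $\pi(\mathcal K)\to1$ such that, for every $t\in\mathbb R$,
$$\sup_{u\in\mathcal K}\big|\mathbb E e^{\mathrm it\langle u,\phi\rangle}-e^{-t^2\|u\|^2/2}\big|\to0.$$

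(b) There is a nonincreasing function $\mathsf M:(0,\infty)\to[0,1]$ such that $\|\theta-m_\lambda\|^2\to\mathsf M(\lambda)$ in probability at each of its continuity points.

**Assumption 3 (Labels).** Labels lie in a closed subset of $\mathbb R$. Their density $p(y\mid z)$, with respect to a fixed measure, is positive, bounded, jointly continuous and independent of $D$. Moreover, $J(1)>0$, and for some $L$,
$$\log\big(1+\chi^2(P_z\|P_{z'})\big)\le L(z-z')^2\quad\text{for all }z,z'.$$

Assumption 3 covers additive Gaussian noise of any positive variance, as well as logistic and probit labels. It implies that $J$ extends to a continuous nonincreasing function from $[0,1]$ to $[J(1),2L]$ (Lemma A.1). We can therefore define the solution of (1.3) by

$$\int_0^{\lambda(\alpha)}\frac{\mathrm d\lambda}{J(\mathsf M(\lambda))}=\alpha.\tag{4.1}$$

Assumption 1(a) sets the memory scale. It says that $o(d)$ bits about an input barely move its feature vector. We now verify it, together with 1(b) and 2(a), for polynomials.

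Identify a degree-$k$ coefficient vector $u$ with a symmetric tensor of the same Euclidean norm. Let $\|u\|_\flat$ be the largest operator norm among its $d^r\times d^{k-r}$ flattenings, $1\le r<k$. For $k=1$, set $\|u\|_\flat=\|u\|_\infty$.

**Proposition 4.1.** Fix $k\ge1$, and suppose that one of the following holds:

- $x$ is uniform on $\{\pm1\}^d$, and $\phi$ lists the multilinear monomials of degree $k$;
- $x\sim\mathcal N(0,I_d)$, and $\phi$ lists the normalized Hermite polynomials of degree $k$.

Then Assumption 1 holds. If $\|\theta\|_\flat\to0$ in probability, then Assumption 2(a) holds.

From now on we take $\pi(\mathcal K)=1$. This loses no generality. Outputs may be projected onto the unit ball, and conditioning on $\mathcal K$ then changes risks by $o(1)$ and posterior means by $o_{\mathbb P}(1)$. We write $\|b\|_*=\sup_{u\in\mathcal K}\langle b,u\rangle\le\|b\|$. Assumptions 1–3 are in force in all the lemmas below.

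The algorithm has two components. The first turns a block of examples into an increment of (3.1). Given $v\in(0,1]$ and a predictor $m\in\mathcal K$ with $\|m\|^2\ge1-v$, put $a=(1-v)/\|m\|^2$, with $a=0$ if $v=1$. With fresh Gaussians $\zeta_i$, set
$$\omega_i=a\langle m,\phi_i\rangle+\sqrt{(1-v)(1-a)}\,\zeta_i.$$

**Lemma 4.2.** Fix $v\in(0,1]$, $\epsilon>0$ and $0<\ell<\epsilon J(v)$. There are a finitely valued function $g$ and constants $c$ and $\hat J>\ell/\epsilon$ for which the statistic

$$\Gamma=\sum_{i\le\ell D/\hat J}\big(g(y_i,\omega_i)\,\phi_i+c\,a\,m\big)\tag{4.2}$$

has the following property. Let $\delta_D\to0$. Uniformly over unit vectors $\theta\in\mathcal K$ and predictors $m$ as above with $|\langle\theta-m,m\rangle|\le\delta_D$, one can couple $\Gamma$ with $G$ so that
$$\|\Gamma-D\ell\theta-\sqrt{D\ell}\,G\|_*=o_{\mathbb P}(D).$$

For a general prior, the posterior mean may be sensitive to errors of size $o(D)$. The second component is a denoiser that tolerates them.

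**Lemma 4.3.** Let $0<\lambda_1<\lambda_2$, with $\mathsf M$ continuous at $\lambda_1$, and let $\eta_D\to0$. There is a map $\operatorname{Den}:\mathbb R^D\times\mathbb R^D\to\mathcal K$ such that, in probability,
$$\sup\big\{\|\operatorname{Den}(b_1,b_2)-m_{\lambda_1}\|:\ \|b_j-Y_{\lambda_j}\|_*\le\eta_DD,\ j=1,2\big\}\to0.$$

> **Algorithm 1.**
> *Input:* levels $0=\lambda_0<\dots<\lambda_T$, error bounds $v_t$ with $v_1=v_2=1$, and block lengths $\lfloor\epsilon_tD\rfloor$.
>
> Set $b_0=0$. For $t=1,\dots,T$:
> 1. Set $m=0$ if $t\le2$, and $m=\operatorname{Den}(b_{t-2},b_{t-1})$ otherwise.
> 2. On block $t$, accumulate (4.2) with $v=v_t$, $\epsilon=\epsilon_t$ and $\ell=\lambda_t-\lambda_{t-1}$. If $\|m\|^2<1-v_t$, use $\Gamma=0$.
> 3. Set $b_t=b_{t-1}+\Gamma$.
>
> *Output:* $\operatorname{Den}(b_{T-1},b_T)$.

**Theorem 1.** Let Assumptions 1–3 hold. With suitable parameters, Algorithm 1 is a learner with at most $CD\log D$ bits, for an absolute constant $C$, and
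$$\limsup\mathcal R\le\mathsf M(\lambda(\alpha)-).$$

**Proof ideas for Theorem 1.** By Lemma 4.2, a predictor with error $v$ converts examples into signal-to-noise ratio at rate $J(v)$. By Lemma 4.3, an accumulated level $\lambda$ yields a predictor with error $\mathsf M(\lambda)$. Alternating the two steps discretizes (1.3). The full argument is in Appendix B.

## 5 Optimal risk

**Theorem 2.** Let Assumptions 1–3 hold. Every sequence of learners with $s=o(nd)$ bits satisfies
$$\liminf\mathcal R\ge\mathsf M(\lambda(\alpha)+).$$

Hence, if $\mathsf M$ is continuous at $\lambda(\alpha)$, the optimal risk converges to $\mathsf M(\lambda(\alpha))$ throughout the range

$$CD\log D\le s=o(nd).\tag{5.1}$$

The proof rests on a sharp bound for the information that a learner can retain. Fix $\bar\alpha>0$ and an integer $T$, and set
$$\epsilon=\bar\alpha/T,\qquad B=\lfloor\epsilon D\rfloor,\qquad h=\epsilon T^{-1/4}.$$
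Consider $T$ consecutive blocks of $B$ examples.

A *side observation* consists of a level drawn uniformly from $[h,2h]$ and an observation (3.1) at that level. Its level and its noise are drawn independently of all earlier variables. Given side observations $N_0,\dots,N_T$, define the histories

$$S_0=(U,N_0),\qquad S_t=(S_{t-1},W_t,N_t).\tag{5.2}$$

Here $W_t$ is any message of $o(Dd)$ bits, computed from $S_{t-1}$, block $t$ and fresh randomness. Let $\mu_t=\mathbb E[\theta\mid S_t]$, and let $v_t=1-\|\mu_t\|^2$ be the posterior variance. We write $o_T(1)$ for a quantity that vanishes when $D\to\infty$ and then $T\to\infty$.

**Proposition 5.1.** Under Assumptions 1–3,
$$\frac1D\,I(\theta;S_T)\le\frac\epsilon2\sum_{t=1}^T\mathbb E\big[v_{t-1}J(v_{t-1})\big]+o_T(1).$$

**Proof ideas for Proposition 5.1.** Before an example is read, its value $z=\langle\theta,\phi(x)\rangle$ has posterior close to $\mathcal N(\omega,v)$. The label changes both the mean and the shape of this law.

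The message holds only $o(d)$ bits about a typical input of the block. We show that the posterior it induces, evaluated at that input, is therefore again Gaussian with variance $v$. Only the shift of the mean survives. This shift is worth $\mathbb E(vg_v)^2/(2v)=vJ(v)/2$ nats.

**Proof ideas for Theorem 2.** We run the statistic (4.2) alongside the given learner, using $\mu_t$ as the predictor, and append it to the messages. The history then contains a Gaussian observation whose level $\Lambda$ grows at rate $J(v)$.

This gives $v\le\mathsf M(\Lambda)$. It also shows that the history holds at least $\frac D2\int\mathsf M\,\mathrm d\Lambda$ nats about $\theta$. Proposition 5.1 allows at most $\frac D2\int v\,\mathrm d\Lambda$. These facts force $v=\mathsf M(\Lambda)$ at almost all times, which is (1.3). Both proofs are in Appendix C.

## 6 Learning curves

For regression with $y=z+\sigma\zeta$, we have $J(v)=1/(v+\sigma^2)$. By (4.1) and the I-MMSE relation, the number of examples needed to reach level $\lambda$ is

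$$n=\sigma^2\lambda D+2\,I(\theta;Y_\lambda)+o(D).\tag{6.1}$$

The first term is the cost of averaging out the label noise. In addition, each nat learned about the target costs two examples, for every prior covered by our assumptions.

**Corollary 6.1.** Let Assumption 3 hold. In each of the following cases, the optimal risk converges to $\mathsf M(\lambda(\alpha))$ for every $\alpha>0$ and every memory size in the range (5.1).

(i) *Generic polynomials.* The features are those of Proposition 4.1, and $\theta$ is uniform on the sphere. Then $\mathsf M(\lambda)=1/(1+\lambda)$. For regression, the limiting risk $v$ solves

$$\alpha=\log\frac1v+\sigma^2\,\frac{1-v}{v}.\tag{6.2}$$

(ii) *Sign coefficients.* The features are those of Proposition 4.1, and $\theta$ is uniform on $\{\pm D^{-1/2}\}^D$. Then $\mathsf M(\lambda)=1-\mathbb E\tanh(\lambda+\sqrt\lambda\,\zeta)$.

(iii) *Wide quadratic networks.* The inputs are standard Gaussian, and the target is the unit-variance multiple of
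$$\sum_{j\le r}\big(\langle w_j,x\rangle^2-\|w_j\|^2\big),$$
with independent standard Gaussian weights and $r/d\to\kappa\in(0,\infty)$. Let $\rho$ be the limiting spectral law of $\sum_jw_jw_j^\top$, rescaled to have second moment one. Let $\rho_\lambda$ be the density of its free convolution with the semicircle law of variance $1/\lambda$. Then

$$\mathsf M(\lambda)=\frac1\lambda-\frac{4\pi^2}{3\lambda^2}\int\rho_\lambda(u)^3\,\mathrm du.\tag{6.3}$$

In case (iii), $D=d(d+1)/2$, so the range (5.1) runs from order $d^2\log d$ to $o(d^3)$ bits. The next result shows that the upper end of (5.1) cannot be extended in general.

**Proposition 6.2.** Consider regression in case (i), with Boolean inputs. There is a learner with $(1+o(1))nd$ bits whose limiting risk $v$ solves
$$\alpha=1-v+\sigma^2\,\frac{1-v}{v}.$$
This risk is strictly smaller than the solution of (6.2).

## 7 Discussion and future directions

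We have determined the optimal one-pass risk for a broad class of feature models. The answer separates the label model, which enters through $J$, from the prior, which enters through $\mathsf M$. The input distribution determines how much memory is needed to improve on it.

The results have four limitations. They concern one pass at a fixed ratio $n/D$, with no rate of convergence. The labels must be noisy. Assumption 2(a) excludes targets with dominant non-Gaussian components, such as quadratic networks of bounded width. Finally, the denoiser of Lemma 4.3 need not be computationally efficient.

Natural next questions are the optimal risk with $cnd$ bits for a fixed $c>0$, and the effect of several passes with polynomial features. Another is the case of wide networks with general activations, whose feature dimension is much larger than $n$.

## A Auxiliary lemmas

We use two standard identities [13, 25]. If $\beta$ is independent of $(\theta,V)$, then

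$$\frac{\mathrm d}{\mathrm d\lambda}I(\theta;Y_\lambda\mid V)=\frac D2\operatorname{mmse}(V,Y_\lambda),\qquad\frac{\mathrm d}{\mathrm d\lambda}\operatorname{mmse}(V,Y_\lambda)=-D\,\mathbb E\operatorname{tr}\big[\operatorname{Cov}(\theta\mid V,Y_\lambda)^2\big].\tag{A.1}$$

Since $\mathcal K$ is symmetric and convex, Assumption 2(a) and the Cramér–Wold theorem give *joint normality*. That is, for fixed $j$ and uniformly over $u_1,\dots,u_j\in\mathcal K$, the law of $(\langle u_1,\phi\rangle,\dots,\langle u_j,\phi\rangle)$ is within $o(1)$ of the centered Gaussian law with the same covariance.

In the scalar model, let $Q_{\omega,v}$ be the law of $y$ given $\omega$, and let $\Pi_{v,\omega,y}$ be the law of $z$ given $(\omega,y)$. Define $K(z,\omega,v)=\mathrm{KL}(P_z\|Q_{\omega,v})$, and
$$\mathcal I(v)=I(z;y\mid\omega)=\mathbb E\,K(z,\omega,v)=\mathbb E\,\mathrm{KL}\big(\Pi_{v,\omega,y}\,\|\,\mathcal N(\omega,v)\big).$$
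At $v=0$ we have $Q_{\omega,0}=P_\omega$ and $\mathcal I(0)=0$. For $v>0$, the mean of $\Pi_{v,\omega,y}$ is $\omega+vg_v$. Hence, for every $w\in\mathbb R$,

$$\mathrm{KL}\big(\Pi_{v,\omega,y}\|\mathcal N(w,v)\big)=\mathrm{KL}\big(\Pi_{v,\omega,y}\|\mathcal N(\omega,v)\big)-\frac v2g_v^2+\frac{(\omega+vg_v-w)^2}{2v}.\tag{A.2}$$

**Lemma A.1.** The function $J$ is nonincreasing, continuous and at most $2L$. The function $K$ is continuous on $\mathbb R^2\times[0,1]$, and $K\le L((z-\omega)^2+v)$.

*Proof.* Assumption 3 gives $\mathrm{KL}(P_z\|P_{z'})\le L(z-z')^2$. The bound on $K$ follows by convexity. Taking $w=\omega+vg_v$ in (A.2) gives
$$vJ(v)/2\le\mathcal I(v)\le\mathbb E\,\mathrm{KL}(P_z\|P_\omega)\le Lv.$$

Next, realize $\omega$ and $z$ as the values at times $1-v$ and $1$ of a scalar Brownian motion. Conditionally on $(z,y)$, the process $(z-\omega)/v$ is a martingale as $v$ decreases. Its conditional expectation given $y$ and the path up to time $1-v$ is $g_v$. Thus $g_v$ is a martingale too, and $J$ is nonincreasing.

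We have $v^2J(v)=v-\mathbb E\operatorname{Var}(z\mid y,\omega)$, and $\omega$ observes $z$ at signal-to-noise ratio $(1-v)/v$. By the scalar form of (A.1), the last term is Lipschitz in this ratio, with constant $\mathbb Ez^4$. So $J$ is continuous on $(0,1]$, and we set $J(0)=J(0+)$.

Finally, the densities of $P_z$ and $Q_{\omega,v}$ are continuous in their parameters, pointwise and hence in $L^1$. Let $R$ be their ratio. Then $\int\min(R\log R,A)\,\mathrm dQ_{\omega,v}$ is continuous for every $A>0$. Restricting the mixture $Q_{\omega,v}$ to $|\zeta|\le1$ and using convexity gives
$$\int R^2\,\mathrm dQ_{\omega,v}\le2e^{L(|z-\omega|+1)^2}.$$
The truncated integrals therefore converge to $K$ locally uniformly as $A\to\infty$. ∎

Write $\imath(b)=\log\frac{\mathrm d\pi_b}{\mathrm d\pi}(\theta)$. Since $\pi$ is supported on $\mathcal K$,

$$\Big|\log\frac{\mathrm d\pi_b}{\mathrm d\pi_{b'}}\Big|\le2\|b-b'\|_*.\tag{A.3}$$

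**Lemma A.2.** For every $\lambda$, we have $\imath(Y_\lambda)/D\to\frac12\int_0^\lambda\mathsf M$ in probability. If $\mathsf M$ is continuous at $\lambda$, then $\langle\theta-m_\lambda,m_\lambda\rangle\to0$ and $\|m_\lambda\|^2\to1-\mathsf M(\lambda)$ in probability.

*Proof.* Girsanov's formula gives

$$\imath(Y_\lambda)=\frac D2\int_0^\lambda\|\theta-m_\tau\|^2\,\mathrm d\tau+\sqrt D\int_0^\lambda\langle\theta-m_\tau,\mathrm d\beta_\tau\rangle.\tag{A.4}$$

The last term has variance $O(D)$, so the first claim follows from Assumption 2(b).

For $\lambda'>\lambda$, the increment $Y_{\lambda'}-Y_\lambda$ estimates $\langle\theta,m_\lambda\rangle$ with mean squared error at most $1/(D(\lambda'-\lambda))$. Hence
$$\mathbb E\langle\theta-m_\lambda,m_\lambda\rangle^2\le\frac1{D(\lambda'-\lambda)}+\operatorname{mmse}(Y_\lambda)-\operatorname{mmse}(Y_{\lambda'}).$$
Let $D\to\infty$ and then $\lambda'\downarrow\lambda$ to get the second claim. The third follows from the identity

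$$\|\theta-m\|^2=1-\|m\|^2-2\langle\theta-m,m\rangle.\tag{A.5}$$

∎

**Lemma A.3.** Fix $h>0$. Let $N$ be a side observation whose level and noise are independent of $(\theta,V)$, and let $\mu=\mathbb E[\theta\mid V,N]$. Then:

(i) $\mathbb E[(\theta-\mu)(\theta-\mu)^\top\mid V]\preceq I_D/(hD)$.

(ii) $\langle\theta-\mu,\mu\rangle\to0$ in probability.

(iii) If the input $x$ is independent of $(\theta,V,N)$, the law of $\langle\theta-\mu,\phi(x)\rangle$ given $(V,N,x)$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,1-\|\mu\|^2)$.

*Proof.* The estimator $Y_\lambda/(D\lambda)$ has error covariance $I_D/(\lambda D)$, and the conditional mean does at least as well in every direction. This proves (i).

Let $\Sigma=\operatorname{Cov}(\theta\mid V,N)$. Integrating the second identity in (A.1) over $[h,2h]$ gives $\mathbb E\operatorname{tr}\Sigma^2\le1/(hD)$. Then (ii) follows from $\mathbb E\langle\theta-\mu,\mu\rangle^2\le\mathbb E\|\Sigma\|_F$.

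For (iii), put $v=1-\|\mu\|^2$, and let $u,u'$ be independent copies of $\theta-\mu$ given $(V,N)$. We have $\mathbb E\langle u,u'\rangle^2=\mathbb E\operatorname{tr}\Sigma^2\to0$. By (ii) and (A.5), $\|u\|^2-v\to0$ in probability. Joint normality now gives, for every $t$,
$$\mathbb E\Big|\mathbb E\big[e^{\mathrm it\langle u,\phi\rangle}\mid V,N,x\big]-e^{-t^2v/2}\Big|^2=\mathbb E\Big[e^{\mathrm it\langle u-u',\phi\rangle}-2e^{-t^2v/2}\cos(t\langle u,\phi\rangle)+e^{-t^2v}\Big]\to0.$$
Lévy's continuity theorem, applied along subsequences, concludes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

The features are centered and orthonormal, with bounded fourth moments, and $D=\Theta(d^k)$. Each feature depends on at most $k$ input coordinates. By symmetry, each coordinate affects at most $kD/d$ features.

**Assumption 1(a).** Marton's inequality [18] states that a law $\nu$ can be coupled with a product law $P$ on $d$ coordinates at expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(\nu\|P)/2}$. Apply it conditionally on $V$. This gives $x'$, independent of $V$, that differs from $x$ in $o(d)$ coordinates on average.

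Let $q_j$ be the probability that feature $j$ depends on a changed coordinate. Then $\sum_jq_j=o(D)$. By Cauchy–Schwarz,
$$\mathbb E\|\phi(x)-\phi(x')\|^2=O\Big(\sum_j\sqrt{q_j}\Big)=o(D).$$

**Assumption 1(b).** We use a Stein kernel, as in [19]. Only $O(d^{k-1})=o(D)$ Hermite features are not multilinear. They can be coupled arbitrarily, so we keep only the multilinear ones.

Suppose first that the input coordinates have a bounded Stein kernel $\tau$, meaning that $\mathbb E[x_jf(x_j)]=\mathbb E[\tau(x_j)f'(x_j)]$ for smooth $f$. For Gaussian inputs, $\tau=1$. By multilinearity, $k\phi=\sum_jx_j\partial_j\phi$, and $\partial_j\phi$ does not depend on $x_j$. Therefore
$$\mathbb E[\phi\,f(\phi)]=\mathbb E[\mathsf T\,\nabla f(\phi)],\qquad\mathsf T=\frac1k\sum_{j\le d}\tau(x_j)\,\partial_j\phi\,\partial_j\phi^\top,\qquad\mathbb E\mathsf T=I.$$
The product $\langle\partial_j\phi,\partial_l\phi\rangle$ is a sum of $O(d^{k-1})$ monomials if $j=l$, and of $O(d^{k-2})$ monomials otherwise. Hence $\mathbb E\|\mathsf T\|_F^2=O(D^2/d)$.

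The normalized sum of $B$ feature vectors satisfies the same identity with the average $\bar{\mathsf T}$ of $B$ independent copies of $\mathsf T$. By [15, Proposition 3.1], its squared Wasserstein distance to the standard Gaussian is at most $\mathbb E\|\bar{\mathsf T}-I\|_F^2$. This is $O(D^2/(dB))=o(D)$.

For Boolean inputs, replace $x_j$ by $\sqrt{1-\delta}\,x_j+\sqrt\delta\,\zeta_j$. This changes the normalized sum by at most $2k\delta D$ in mean square. The new coordinates have a positive symmetric density $q$, with $-q'(t)/q(t)\ge(t-1)/\delta$. Their Stein kernel $q(t)^{-1}\int_t^\infty uq(u)\,\mathrm du$ is therefore bounded. Apply the previous case and let $\delta\downarrow0$.

**Assumption 2(a).** Take $\mathcal K=\{\|u\|\le1,\ \|u\|_\flat\le\delta_D\}$, with $\delta_D\to0$ slowly enough that $\pi(\mathcal K)\to1$. For $u\in\mathcal K$, every nontrivial contraction of the tensor with itself has norm at most $\|u\|_\flat\|u\|\le\delta_D$.

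Elements of a fixed Gaussian chaos whose contractions vanish are asymptotically normal [22]. The coordinate influences are at most $k\delta_D^2$. For multilinear polynomials of fixed degree with vanishing influences, Boolean and Gaussian inputs give the same limiting law [6]. This proves the claim. ∎

### B.2 Proof of Lemma 4.2

In the scalar model, let $g$ be the conditional expectation of $g_v$ given a finite partition of the $(y,\omega)$-space into cells with null boundaries. Then
$$\hat J:=\mathbb Eg^2=\mathbb E[g\,g_v]=\mathbb E[g\,(z-\omega)]/v.$$
By martingale convergence, a fine enough partition gives $\hat J>\ell/\epsilon$. Set $c=\hat J-\mathbb E[g\omega]/(1-v)$, with $c=0$ if $v=1$. It suffices to treat an arbitrary admissible sequence $(\theta,m)$. Write $g_i=g(y_i,\omega_i)$.

**The mean.** We have $\mathbb E\omega_i^2=1-v$ and $\mathbb E[\omega_i\langle\theta,\phi_i\rangle]\to1-v$. By joint normality, $(\omega_i,\langle\theta,\phi_i\rangle,y_i)$ converges to the scalar model.

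Take any sequence $u\in\mathcal K$. In every subsequential limit, $\langle u,\phi_i\rangle$ is jointly Gaussian with the independent variables $z-\omega$ and $\omega$. Its covariances with them are the limits of $\langle u,\theta-am\rangle$ and $a\langle u,m\rangle$. The variables $g_i\langle u,\phi_i\rangle$ are bounded in $L^2$, so their expectations converge. Regressing on $z-\omega$ and $\omega$ gives
$$\mathbb E[g_i\langle u,\phi_i\rangle]=\hat J\langle u,\theta-am\rangle+(\hat J-c)\,a\langle u,m\rangle+o(1)=\langle u,\hat J\theta-cam\rangle+o(1).$$
Thus $\|\mathbb E\Gamma-D\ell\theta\|_*=o(D)$.

**The fluctuation.** Since $I(x_i;g_i)=O(1)$, Assumption 1(a) gives copies $\phi_i'$ of $\phi_i$, independent of $g_i$, with $\mathbb E\|\phi_i-\phi_i'\|^2=o(D)$. Construct them independently across $i$.

The vector $\Gamma-\mathbb E\Gamma-\sum_ig_i\phi_i'$ is a sum of $O(D)$ independent centered vectors, each with mean squared norm $o(D)$. Its norm is therefore $o_{\mathbb P}(D)$.

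Now condition on $(g_i)$ and group the terms of $\sum_ig_i\phi_i'$ by the value of $g_i$. Groups of size $o(D)$ contribute $o_{\mathbb P}(D)$. Assumption 1(b) applies to the others, independently. The sum is thus within $o_{\mathbb P}(D)$ of $(\sum_ig_i^2)^{1/2}G$. Finally, $\sum_ig_i^2=D\ell+o_{\mathbb P}(D)$. ∎

**Concatenating blocks.** Suppose that the lemma is applied to a fixed number of successive blocks. Let the past determine the predictor and select $(v,\ell)$ from a finite list, and suppose that the hypotheses hold with probability tending to one.

Apply the coupling conditionally on $\theta$ and the past, drawing $G$ independently if the hypotheses fail. This gives conditionally standard Gaussians $G_t$. Lay the increments $\sqrt{\ell_t}\,G_t$ end to end, interpolate them with independent Brownian bridges, and continue independently after the last one. Each length $\ell_t$ is determined before its increment, so the result is a Brownian motion independent of $\theta$. We obtain a process (3.1) with

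$$\Big\|\sum_{j\le t}\Gamma_j-Y_{\Lambda_t}\Big\|_*=o_{\mathbb P}(D),\qquad\Lambda_t=\sum_{j\le t}\ell_j.\tag{B.1}$$

### B.3 Proof of Lemma 4.3

Let $\mathcal C(b,R)$ be the closure of the set of means of laws $\nu$ with $\mathrm{KL}(\nu\|\pi_b)\le R$. It is a compact convex subset of $\mathcal K$. The Donsker–Varadhan inequality and Jensen's inequality give

$$\mathbb E\sup_{u\in\mathcal C(b,R)}\langle G,u\rangle\le\inf_{t>0}\frac{R+t^2/2}{t}=\sqrt{2R}.\tag{B.2}$$

Define $\hat u=\operatorname{Den}(b_1,b_2)$ as the Euclidean projection of $w=(b_2-b_1)/(D(\lambda_2-\lambda_1))$ onto $\mathcal C(b_1,2\eta_DD)$. For all admissible $b_1,b_2$, (A.3) gives
$$m_{\lambda_1}\in\mathcal C(b_1,2\eta_DD)\subseteq\mathcal C^+:=\mathcal C(Y_{\lambda_1},4\eta_DD).$$

The noise in $Y_{\lambda_2}-Y_{\lambda_1}$ is independent of $\mathcal C^+$. By (B.2), uniformly over admissible $b_1,b_2$,
$$\sup_{u,u'\in\mathcal C^+}\langle w-\theta,u-u'\rangle=O_{\mathbb P}(\sqrt{\eta_D}).$$
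Combining this with the projection inequality $\langle w-\hat u,m_{\lambda_1}-\hat u\rangle\le0$ yields

$$\|\hat u-m_{\lambda_1}\|^2\le\|\theta-m_{\lambda_1}\|^2-\|\theta-\hat u\|^2+o_{\mathbb P}(1)\le\Big[\|\theta-m_{\lambda_1}\|^2-\operatorname{dist}(\theta,\mathcal C^+)^2\Big]+o_{\mathbb P}(1).\tag{B.3}$$

The bracket is nonnegative, and it remains to show that its mean vanishes. For $\lambda'>\lambda_1$, project $(Y_{\lambda'}-Y_{\lambda_1})/(D(\lambda'-\lambda_1))$ onto $\mathcal C^+$. By the same argument, this estimator has squared error at most $\operatorname{dist}(\theta,\mathcal C^+)^2+o_{\mathbb P}(1)$. Hence
$$\mathbb E\operatorname{dist}(\theta,\mathcal C^+)^2\ge\operatorname{mmse}(Y_{\lambda'})-o(1).$$
Let $D\to\infty$ and then $\lambda'\downarrow\lambda_1$, and use the continuity of $\mathsf M$ at $\lambda_1$. ∎

### B.4 Proof of Theorem 1

Fix $0<\lambda_*<\lambda(\alpha)$. Choose continuity points $0<\lambda_1<\dots<\lambda_T$ of $\mathsf M$, with $\lambda_{T-1}\ge\lambda_*$ and $\lambda_T\le(\lambda_*+\lambda(\alpha))/2$. For $t\ge3$, set $v_t=\min(1,\mathsf M(\lambda_{t-2})+\delta)$.

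If $\delta>0$ and the mesh are small enough, (4.1) gives $\sum_t(\lambda_t-\lambda_{t-1})/J(v_t)<\alpha$. We can therefore pick $\epsilon_t>(\lambda_t-\lambda_{t-1})/J(v_t)$ with $\sum_t\epsilon_t<\alpha$.

We claim that $\|b_t-Y_{\lambda_t}\|_*=o_{\mathbb P}(D)$ for all $t$. For $t\le2$, this is (B.1) with $m=0$. Suppose that it holds before step $t\ge3$. Lemma 4.3, with $\eta_D\to0$ slowly enough, gives $\|m-m_{\lambda_{t-2}}\|=o_{\mathbb P}(1)$. By Lemma A.2, $\langle\theta-m,m\rangle=o_{\mathbb P}(1)$, and $\|m\|^2\ge1-v_t$ with probability tending to one. So (B.1) applies at step $t$.

A last use of Lemma 4.3 shows that the risk converges to $\mathsf M(\lambda_{T-1})\le\mathsf M(\lambda_*)$.

The learner stores $b_{t-2}$, $b_{t-1}$ and a running sum, and it recomputes $m$ when needed. Round each coordinate of the sum to a multiple of $D^{-2}$ in $[-D^3,D^3]$. Overflow has vanishing probability, because $\mathbb E\sum_i\|\phi_i\|=O(D^{3/2})$. Otherwise the total rounding error has norm $o(1)$, which does not affect the induction. This uses at most $CD\log D$ bits. A diagonal choice of $\lambda_*\uparrow\lambda(\alpha)$ completes the proof. ∎

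## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

For block $t$, abbreviate $S=S_{t-1}$, $W=W_t$, $N=N_t$, $\mu=\mu_{t-1}$ and $v=v_{t-1}$. Let $Z=(Z_1,\dots,Z_B)$ be its examples, with $Z_i=(x_i,y_i)$. Call a random quantity *negligible* if it vanishes in probability when $D\to\infty$ and then $T\to\infty$.

**Step 1: a typical block barely moves the posterior mean.** Let $\mu^+=\mathbb E[\theta\mid S,N,Z]$. Conditioning further on $W$ does not change $\mu^+$.

Each example carries at most $\mathbb E\,\mathrm{KL}(P_{\langle\theta,\phi\rangle}\|P_0)\le L$ nats about $\theta$. Hence $I(\theta;Z\mid S,N)\le LB$.

Let $j=\lceil\sqrt T\rceil$, and let $Y$ be a fresh observation at level $jh$. By (A.1) and the chain rule,
$$\frac{Djh}2\operatorname{mmse}(S,N,Z)\ge I(\theta;Y\mid S,N,Z)\ge I(\theta;Y\mid S,N)-LB\ge\frac{Djh}2\operatorname{mmse}(S,N,Y)-LB.$$

For $t\le T-j$, the history $S_{t+j}$ contains $(S,N)$ and further side observations of total level at least $jh$. Thus $\operatorname{mmse}(S,N,Y)\ge\operatorname{mmse}(S_{t+j})$, and
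$$\mathbb E\|\mu^+-\mu\|^2\le\operatorname{mmse}(S_{t-1})-\operatorname{mmse}(S_{t+j})+2LT^{-1/4}.$$
The differences sum to at most $j+1$. Each of the last $j$ blocks contributes at most one. Therefore

$$\frac1T\sum_{t=1}^T\mathbb E\|\mu^+-\mu\|^2=O(T^{-1/4}).\tag{C.1}$$

**Step 2: reduction to one example.** Let $(t,i)$ be independent of everything else and uniform on $[T]\times[B]$. We include it in all conditioning. Put $V=(t,i,S,W,Z_{<i})$. Since $W$ is independent of $\theta$ given $(S,Z)$,
$$I(\theta;W\mid S)=I(\theta;Z\mid S)-I(\theta;Z\mid S,W).$$
The chain rule then gives

$$\frac1{TB}\sum_{t=1}^TI(\theta;W_t\mid S_{t-1})=I(\theta;Z_i\mid t,i,S,Z_{<i})-I(\theta;Z_i\mid V).\tag{C.2}$$

Write $y=y_i$, $z=\langle\theta,\phi_i\rangle$ and $\omega=\langle\mu,\phi_i\rangle$. Using $Q_{\omega,v}$ as a reference law for the label, the first term on the right of (C.2) is at most $\mathbb EK(z,\omega,v)$.

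The second term equals $I(\theta,N;Z_i\mid V)$. To bound it from below, let $(\theta',N')$ be a copy of $(\theta,N)$ drawn conditionally on $V$, independently of everything else. Let $\tilde\mu=\mathbb E[\theta\mid V,N]$, and let $\tilde\mu'$ be the same function of $(V,N')$. Define
$$w=\langle\tilde\mu,\phi_i\rangle,\qquad e=z-w,\qquad w'=\langle\tilde\mu',\phi_i\rangle,\qquad e'=\langle\theta'-\tilde\mu',\phi_i\rangle.$$
Let $\mathsf P$ and $\mathsf Q$ be the laws of $(v,\omega,y,w,e)$ and $(v,\omega,y,w',e')$. Data processing gives $I(\theta,N;Z_i\mid V)\ge\mathrm{KL}(\mathsf P\|\mathsf Q)$. Hence

$$\frac1{TB}\sum_{t=1}^TI(\theta;W_t\mid S_{t-1})\le\mathbb EK(z,\omega,v)-\mathrm{KL}(\mathsf P\|\mathsf Q).\tag{C.3}$$

**Step 3: the law $\mathsf Q$.** This is the only step that uses the length of the message. The input $x_i$ is independent of $(t,i,S,Z_{<i})$. By the chain rule,
$$I(x_i;V)\le\max_tH(W_t)/B=o(d).$$
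Assumption 1(a) gives $x'$, independent of $V$, such that $\Delta=\phi_i-\phi(x')$ satisfies $\mathbb E\|\Delta\|^2=o(D)$.

Generate $x'$ from $(V,x_i)$ and fresh randomness. Then $(Z_i,x')$ is independent of $(\theta',N')$ given $V$. By Lemma A.3(i), for fixed $T$,

$$\mathbb E\langle\theta'-\tilde\mu',\Delta\rangle^2\le\frac{\mathbb E\|\Delta\|^2}{hD}\to0.\tag{C.4}$$

Moreover, $x'$ is independent of $(V,\theta',N')$, so Lemma A.3(iii) applies. Given $(V,N',x')$, the law of $\langle\theta'-\tilde\mu',\phi(x')\rangle$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,1-\|\tilde\mu'\|^2)$. Conditioning also on $Z_i$ does not change this law.

The variance differs negligibly from $v$, by (C.1) and the bound
$$\mathbb E\|\tilde\mu'-\mu\|^2=\mathbb E\|\tilde\mu-\mu\|^2\le\mathbb E\|\mu^+-\mu\|^2.$$
The variables $(v,\omega,y,w')$ are functions of $(V,N',Z_i)$. Together with (C.4), this proves:

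> **(Q)** The law of $e'$ given $(v,\omega,y,w')$ is at negligible distance from $\mathcal N(0,v)$.

**Step 4: the law $\mathsf P$.** Let $V^-=(t,i,S,N,(Z_l)_{l\ne i})$ and $\mu^-=\mathbb E[\theta\mid V^-]$. The input $x_i$ is independent of $(\theta,V^-)$. Therefore
$$\mathbb E\langle\mu^--\mu,\phi_i\rangle^2=\mathbb E\|\mu^--\mu\|^2\le\mathbb E\|\mu^+-\mu\|^2.$$
By (C.1) and Lemma A.3(iii), the law $\nu$ of $z$ given $(V^-,x_i)$ is at negligible distance from $\mathcal N(\omega,v)$.

By Bayes' rule, the law of $z$ given $(V^-,x_i,y)$ is proportional to $p(y\mid z)\,\nu(\mathrm dz)$. This is a continuous function of $(\nu,y)$, because $p$ is positive, bounded and continuous. Conditioning also on $W$ changes nothing, and it determines $w$. Since $(v,\omega,y)$ is tight, we obtain:

> **(P)** The law of $z$ given $(v,\omega,y,w)$ is at negligible distance from $\Pi_{v,\omega,y}$.

In addition, Assumption 2(a) shows that $\omega$, given $S$, is asymptotically $\mathcal N(0,1-v)$. So in every limit, $(\omega,z,y)$ follows the scalar model conditionally on $v$.

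**Step 5: passing to the limit.** We claim that the right side of (C.3) is at most $\frac12\mathbb E[vJ(v)]+o_T(1)$. Suppose not. Then there is a sequence of pairs $(T,D)$ along which the claim fails by a fixed positive amount, while all the errors above tend to zero.

Regard $w,e,w',e'$ as elements of the compact space $[-\infty,\infty]$. Pass to a subsequence along which the laws of $(v,\omega,y,z,w,e)$ and $(v,\omega,y,w',e')$ converge weakly. We keep the same letters for the limits. The kernels $\mathcal N(0,v)$ and $\Pi_{v,\omega,y}$ are continuous in their parameters, so (Q) and (P) hold exactly in the limit. We also have $e=z-w$ there.

The identity $\mathbb E(z-\omega)^2=\mathbb Ev$ holds both along the sequence and in the limit. Thus $(z-\omega)^2$ is uniformly integrable, and Lemma A.1 gives
$$\mathbb EK(z,\omega,v)\to\mathbb E\,\mathcal I(v).$$

By lower semicontinuity of relative entropy, the chain rule and (Q),
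$$\liminf\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(e\mid v,\omega,y,w)\,\|\,\mathcal N(0,v)\big).$$
On the event $v=0$, we bound the inner divergence below by zero. On the event $v>0$, it is infinite if $w$ is infinite, and otherwise it equals $\mathrm{KL}(\Pi_{v,\omega,y}\|\mathcal N(w,v))$ by (P). Applying (A.2),
$$\liminf\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathbb E\big[\mathcal I(v)-\tfrac12vJ(v)\big].$$
Since $vJ(v)$ is continuous, this contradicts the choice of the sequence and proves the claim.

Multiply (C.3) by $TB/D\to\bar\alpha$. By (A.1), the side observations add at most $(T+1)hD=O(T^{-1/4})D$ nats to $I(\theta;S_T)$. The proposition follows. ∎

### C.2 Proof of Theorem 2

Fix $\alpha<\bar\alpha<\alpha'$. Extend the stream to $T$ blocks as in Section 5, and let the learner keep its state after example $n$.

**Augmenting the messages.** Before block $t$, let $\bar v_t$ be the smallest element of $\{1/T,2/T,\dots,1\}$ that is at least $v_{t-1}$. Set
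$$\ell_t=\gamma\,\epsilon J(\bar v_t),\qquad\Lambda_t=\ell_1+\dots+\ell_t,$$
with $\gamma\in(1-1/T,1)$. Each $\Lambda_t$ takes finitely many values. Since $\mathsf M$ has countably many discontinuities, we can choose $\gamma$ so that all these values are continuity points. By uniform continuity of $J$,

$$\ell_t=\epsilon\big(J(v_{t-1})+o_T(1)\big),\qquad\epsilon J(1)/2\le\ell_t\le2L\epsilon,\tag{C.5}$$

uniformly over $t$ and over outcomes, for $T\ge2$.

Compute $\Gamma_t$ from block $t$ by (4.2), with parameters $(\bar v_t,\ell_t)$ and predictor $\mu_{t-1}$. Round it as in Appendix B.4. Let $W_t$ consist of $\Gamma_t$ and the learner's state at the end of the block. Its length is $s+O(D\log D)=o(Dd)$, so Proposition 5.1 applies.

We have $\mu_{t-1}\in\mathcal K$ and $\|\mu_{t-1}\|^2\ge1-\bar v_t$. Lemma A.3(ii) supplies the remaining hypothesis of Lemma 4.2. By (B.1), the $S_t$-measurable vectors $b_t=\sum_{j\le t}\Gamma_j$ satisfy

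$$\|b_t-Y_{\Lambda_t}\|_*=o_{\mathbb P}(D).\tag{C.6}$$

**An upper bound on the variance.** For $t\ge3$, apply Lemma 4.3 to each of the finitely many values of $(\Lambda_{t-2},\Lambda_{t-1})$. With Assumption 2(b), this gives a bounded, $S_{t-1}$-measurable estimator whose squared error is $\mathsf M(\Lambda_{t-2})+o_{\mathbb P}(1)$. Taking conditional expectations,
$$v_{t-1}\le\mathsf M(\Lambda_{t-2})+o_{\mathbb P}(1).$$
The differences $\mathsf M(\Lambda_{t-2})-\mathsf M(\Lambda_t)$ sum to at most two. By (C.5),

$$\mathbb E\sum_t\ell_t\big(v_{t-1}-\mathsf M(\Lambda_t)\big)_+=o_T(1).\tag{C.7}$$

**A lower bound on the information.** Use $(\pi+\pi_{b_T})/2$ as a candidate posterior given $S_T$. Nonnegativity of relative entropy gives
$$I(\theta;S_T)\ge\mathbb E\log\frac{1+e^{\imath(b_T)}}2\ge\mathbb E[\imath(b_T)_+]-\log2.$$
By (A.3), (C.6) and Lemma A.2, applied to each value of $\Lambda_T$,
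$$\imath(b_T)/D=\frac12\int_0^{\Lambda_T}\mathsf M+o_{\mathbb P}(1).$$
Since $\mathsf M$ is nonincreasing, Proposition 5.1 and (C.5) now give

$$\mathbb E\sum_t\ell_t\,\mathsf M(\Lambda_t)\le\frac2DI(\theta;S_T)+o(1)\le\mathbb E\sum_t\ell_t\,v_{t-1}+o_T(1).\tag{C.8}$$

**Conclusion.** Combining (C.7), (C.8) and the lower bound on $\ell_t$ in (C.5),

$$\frac1T\sum_t\mathbb E\big|v_{t-1}-\mathsf M(\Lambda_t)\big|=o_T(1).\tag{C.9}$$

Up to errors whose mean absolute value is $o_T(1)$, we then have
$$\int_0^{\Lambda_T}\frac{\mathrm d\lambda}{J(\mathsf M(\lambda))}=\sum_t\frac{\ell_t}{J(\mathsf M(\Lambda_t))}=\sum_t\frac{\ell_t}{J(v_{t-1})}=\bar\alpha.$$
The first equality holds because the integrand is bounded and monotone. The second uses (C.9) and the uniform continuity of $1/J$. The third is (C.5).

By (4.1), it follows that $\Lambda_T\le\lambda(\alpha')$ with probability $1-o_T(1)$.

The indices $t$ with $(t-1)B\ge n$ make up a fraction of $[T]$ that tends to $1-\alpha/\bar\alpha>0$. For each of them, $S_{t-1}$ determines the learner's output, so $\mathcal R\ge\mathbb Ev_{t-1}$. Averaging over these indices and using (C.9),
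$$\mathcal R\ge\mathsf M(\lambda(\alpha'))-o_T(1).$$
Let $D\to\infty$, then $T\to\infty$, and finally $\alpha'\downarrow\alpha$. ∎

## D Proofs for Section 6

### D.1 Proof of Corollary 6.1

In each case $\mathsf M$ is continuous. By Proposition 4.1 and Theorems 1 and 2, it suffices to check Assumption 2(b) and that $\|\theta\|_\flat\to0$ in probability.

**Cases (i) and (ii).** Every unit-norm linear functional of $\theta$ is sub-Gaussian with variance proxy $O(1/D)$. For $k\ge2$, a net of size $e^{O(d^{k-1})}$ gives $\|\theta\|_\flat=O_{\mathbb P}(d^{-1/2})$. For $k=1$, a union bound gives $\|\theta\|_\infty=O_{\mathbb P}(\sqrt{\log d/d})$.

In case (i), rotation invariance makes $m_\lambda$ a multiple of $Y_\lambda$. Both $\|Y_\lambda\|/D$ and $\langle\theta,Y_\lambda\rangle/D$ concentrate, so
$$m_\lambda=\frac{Y_\lambda}{D(1+\lambda)}+o_{\mathbb P}(1).$$
The squared error converges to $1/(1+\lambda)$. Substituting in (4.1) gives $\alpha=\log(1+\lambda)+\sigma^2\lambda$, which is (6.2).

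In case (ii), the posterior is a product law, and the claim follows from the law of large numbers.

**Case (iii).** Work in the space of symmetric matrices, with $\phi(x)=(xx^\top-I)/\sqrt2$ and $\theta$ proportional to $\sum_jw_jw_j^\top$. Then $\|\theta\|_\flat=\|\theta\|_{\mathrm{op}}=O_{\mathbb P}(d^{-1/2})$.

We use the known solution of matrix denoising [26]; see also [16]. Suppose that the prior is orthogonally invariant, and that $\sqrt d\,\theta$ has asymptotically bounded spectrum with limiting law $\rho$. Then $\operatorname{mmse}(Y_\lambda)$ converges to the continuous function (6.3) for almost every $\lambda$. By monotonicity, it converges for every $\lambda>0$.

It remains to show that the squared error concentrates. Given $\theta$, the variable $\imath(Y_\lambda)$ is a $2\sqrt{D\lambda}$-Lipschitz function of a standard Gaussian vector. Its conditional variance is therefore $O(D)$.

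Its conditional mean is $D\lambda$-Lipschitz in $\theta$ and invariant under orthogonal conjugation. Two independent draws of $\theta$ can be conjugated to lie at distance $o_{\mathbb P}(1)$, since their rescaled spectra are bounded and have the same limit. So $\imath(Y_\lambda)/D$ concentrates around its mean.

By (A.4), for every $\delta>0$,
$$\frac1\delta\int_\lambda^{\lambda+\delta}\|\theta-m_\tau\|^2\,\mathrm d\tau\to\frac1\delta\int_\lambda^{\lambda+\delta}\mathsf M$$
in probability. On this interval, $\mathbb E\|m_\tau-m_\lambda\|^2\le\mathsf M(\lambda)-\mathsf M(\lambda+\delta)+o(1)$. Letting $\delta\downarrow0$ proves Assumption 2(b). ∎

### D.2 Proof of Proposition 6.2

Store every input exactly and every label to $O(\log D)$ bits. Let $\Phi$ be the $n\times D$ feature matrix, and output the ridge estimator
$$(\Phi^\top\Phi+\sigma^2DI)^{-1}\Phi^\top y.$$
This estimator is Lipschitz in $y$, so rounding changes its risk by $o(1)$. Since $\mathbb E\theta\theta^\top=I/D$, the risk before rounding is
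$$\frac1D\,\mathbb E\operatorname{tr}\Big(I+\frac{\Phi^\top\Phi}{\sigma^2D}\Big)^{-1}.$$

For multilinear features of fixed degree, the spectral law of $\Phi^\top\Phi/n$ converges to the Marchenko–Pastur law [4]. Its Stieltjes transform shows that the limiting risk solves $1/v=1+\alpha/(v+\sigma^2)$, which is the stated equation.

The right sides of this stated equation and of (6.2) both decrease in $v$. Since $1-v<\log(1/v)$ on $(0,1)$, the ridge risk is strictly smaller. ∎
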